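# A SHORT PROOF OF THE FINITE CANDIDATE THEOREM FOR LOCATING AN UNDESIRABLE FACILITY BY CUTTING PLANES

Claude

*Autonomous unpublished manuscript*

Carrizosa and Plastria (1998) showed that each maxmin subproblem of their cutting-plane method for locating an undesirable facility can be solved by inspecting finitely many points. These points are read off the edges of a polyhedral subdivision that is updated on line. We give a short proof under their assumptions: Euclidean distances, a strictly decreasing boundedly lower subdifferentiable objective, and a compact region defined by finitely many halfspaces and complements of balls.

The proof rests on one observation. Once $\|x\|^2$ is replaced by a new variable $t$, the constraints at the optimal level define a polyhedron lying on or above the paraboloid $t=\|x\|^2$, and such a polyhedron can touch the paraboloid only at vertices.

*Key words.* Facility location, cutting planes, maxmin problems, vertex enumeration.

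## 1. The model and the result.

Population is concentrated on a finite nonempty set $A\subset\mathbb R^d$, and a site is sought in a region $S$ for a facility whose harm diminishes with distance. Write $\|\cdot\|$ for the Euclidean norm and $D(x)=(\|x-a\|^2)_{a\in A}$. Carrizosa and Plastria (1998), henceforth CP, study the problem

$$\min_{x\in S}\ \varphi(D(x)). \tag{P}$$

Their two assumptions, recalled below, are in force throughout.

**1.1. The region.** Both linear constraints and protection zones are allowed.

**A1.** The set $S=\{x\in\mathbb R^d: h_j(x)\ge0,\ j=1,\dots,p\}$ is nonempty and compact, and each $h_j$ is either affine or of the form $\|x-v_j\|^2-r_j$.

**1.2. The objective.** Cuts are built from the lower subgradients of Plastria (1985).

**A2.** The function $\varphi:\mathbb R_+^A\to\mathbb R$ is strictly decreasing in each coordinate. There is a constant $M$ such that every $u\in D(S)$ has a *lower subgradient* $\eta$ with $\|\eta\|\le M$, that is, a vector satisfying

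$$\varphi(v)\ge\varphi(u)+\langle\eta,v-u\rangle\quad\text{for all }v\in\mathbb R_+^A\text{ with }\varphi(v)<\varphi(u). \tag{1.1}$$

Here $v$ ranges over the whole orthant, as it must in the proof of CP's Lemma 4.

**1.3. Aim and earlier work.** The method of Barros and Frenk (1995) replaces (P) by a sequence of nonconvex maxmin problems $(Q_r)$. The main result of CP, stated at the end of their §4, is that each $(Q_r)$ can be solved by inspecting a finite set. That set comes from the edges of a polyhedral subdivision, which is updated by adding one cut to a polyhedron in $\mathbb R^{d+2}$.

CP's proof counts active constraints by means of feasible directions and Farkas' lemma, and studies the extreme points of the cells of a weighted power diagram. It then classifies the boundaries of these cells, straightens them by an inversion, and applies the results of Aurenhammer (1987) on power diagrams.

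Our proof needs none of these steps. It consists of the one-line Lemma 2 and Theorems 3 and 6, and it borrows only the formula for the dimension of a face of a polyhedron. It locates every optimal solution of $(Q_r)$, with no general position assumption.

Several related ideas are known.

- Dasarathy and White (1980) found a finite candidate set for the unweighted maxmin problem on a convex polyhedron.
- Lifting to a paraboloid is classical (Edelsbrunner and Seidel 1986). Boissonnat and Karavelas (2003) apply it to diagrams with both additive and multiplicative weights.
- Li, Xia and Xu (2026) use the same lifted variables as we do, for weighted maximin dispersion over the $\ell_1$-ball. They pass the lifted problem to a separate theorem on linear optimization over a polytope intersected with a quadric. They obtain bit-complexity bounds, which we do not consider.
- Hillestad and Jacobsen (1980) showed that a linear program on a polytope with one extra reverse-convex constraint has an optimal solution on an edge, by describing the convex hull of its feasible set. Their theorem, combined with the lifting, would also give a finite candidate set.
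- The inclusion (2.4) below is of the kind that appears in the optimality criterion of Tuy (1987) for reverse-convex programs.

Our contribution is the direct argument. At the optimal level the inclusion follows at once from monotonicity in the lifted variable, and it makes a general edge theorem or quadric theorem unnecessary.

In §2 we recall the algorithm and prove the key observation. The polyhedral case with equal weights is deduced in §3. The general theorem is proved in §4, where we also recover CP's own formulation by inversion.

## 2. The subproblems and their optimal solutions.

We write the method of Barros and Frenk (1995) in maxmin form.

**ALGORITHM.** Choose $x_1\in S$. For $r=1,2,\dots$:

1. Take a lower subgradient $\eta_r$ at $D(x_r)$ with $\|\eta_r\|\le M$, and put
$$f_r(x)=-\varphi(D(x_r))-\langle\eta_r,D(x)-D(x_r)\rangle .$$
2. Let $x_{r+1}$ be an optimal solution of
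$$\zeta_r=\max_{x\in S}\ \min_{1\le k\le r}f_k(x). \tag{$Q_r$}$$
3. Put $UB_{r+1}=\min_{k\le r+1}\varphi(D(x_k))$, and stop if $-\zeta_r\ge UB_{r+1}$.

CP quote the convergence of this scheme from Barros and Frenk. We include the standard cutting-plane argument for completeness; nothing later depends on it.

**PROPOSITION 1.** *Let $\varphi^*$ be the optimal value of* (P). *If the algorithm stops at step $r$, then $UB_{r+1}=\varphi^*$. If it never stops, then $-\zeta_r\uparrow\varphi^*$, $UB_r\downarrow\varphi^*$, and all accumulation points of $(x_r)$ solve* (P).

PROOF. By (1.1), $\varphi$ is $M$-Lipschitz on $D(S)$, so (P) has an optimal solution $\bar x$. If $UB_{r+1}>\varphi^*$, then (1.1) gives $-f_k(\bar x)\le\varphi^*$ for all $k\le r$. Hence $-\zeta_r\le\varphi^*$, and the algorithm does not stop. This proves the first claim.

If the algorithm never stops, then $-\zeta_r\le\varphi^*$ for every $r$, either by the above or because $-\zeta_r<UB_{r+1}=\varphi^*$. For $k<l$ we therefore have

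$$\varphi^*\ge-\zeta_{l-1}\ge-f_k(x_l)\ge\varphi(D(x_k))-M\|D(x_l)-D(x_k)\| .$$

Let $k<l$ tend to infinity along any convergent subsequence of $(x_r)$. Since $\varphi(D(x_k))\ge\varphi^*$, both $\varphi(D(x_k))$ and $-\zeta_{l-1}$ tend to $\varphi^*$. Continuity and the monotonicity of $\zeta_r$ and $UB_r$ finish the proof. □

We need only one property of the cuts, which CP also note.

**LEMMA 2.** *Each $f_k$ is the sum of $\alpha_k\|x\|^2$ and an affine function, where $\alpha_k=\|\eta_k\|_1>0$.*

PROOF. The coefficient of $\|x\|^2$ is $-\sum_a(\eta_k)_a$, and (1.1) with $u=D(x_k)$ and $v=u+e^a$, where $e^a$ is a coordinate vector, gives $(\eta_k)_a\le\varphi(v)-\varphi(u)<0$. □

Expand $f_k$ and $h_j$, and write $t$ in place of $\|x\|^2$. This gives *affine* functions $F_k(x,t)$ and $H_j(x,t)$ on $\mathbb R^{d+1}$ with

$$F_k(x,\|x\|^2)=f_k(x),\qquad H_j(x,\|x\|^2)=h_j(x). \tag{2.2}$$

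By Lemma 2, each $F_k$ is strictly increasing in $t$. By A1, each $H_j$ is nondecreasing in $t$.

We use the following textbook fact (Schrijver 1986, Chapter 8). *If the inequalities of a polyhedron in $\mathbb R^n$ that are tight at one of its points have normals of rank $m$, then the smallest face containing that point has dimension $n-m$.* Vertices, or extreme points, are the faces of dimension 0. Edges are the faces of dimension 1, bounded or not.

**THEOREM 3.** *If $x^*$ is optimal for $(Q_r)$, then $(x^*,\|x^*\|^2)$ is a vertex of the polyhedron*

$$K_r=\{(x,t)\in\mathbb R^{d+1}: H_j(x,t)\ge0\ \ (j\le p),\quad F_k(x,t)\ge\zeta_r\ \ (k\le r)\}. \tag{2.3}$$

PROOF. Suppose that $(x,t)\in K_r$ and $t<\|x\|^2$. Raising $t$ to $\|x\|^2$ gives $h_j(x)\ge0$ for all $j$ and $f_k(x)>\zeta_r$ for all $k\le r$, contrary to the definition of $\zeta_r$. Hence

$$K_r\subset\{(x,t):t\ge\|x\|^2\}. \tag{2.4}$$

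The point $(x^*,\|x^*\|^2)$ belongs to $K_r$ by (2.2). Since $\|\cdot\|^2$ is strictly convex, it is an extreme point of the larger set in (2.4), and therefore of $K_r$. □

As an illustration, take $S=[0,1]$, $f_1(x)=x^2$ and $f_2(x)=4(x-1)^2$, so that $\zeta_2=4/9$. The vertices of $K_2$ are $(0,4/9)$, $(2/3,4/9)$ and $(1,10/9)$. The middle one lies on the parabola and gives the optimum, while the other two lie above it.

CP's Theorems 7 and 8 are not needed for the main theorem, but they can be recorded here. For an optimal $x^*$, let

$$AC=\{j:h_j(x^*)=0\},\qquad AF=\{k\le r:f_k(x^*)=\zeta_r\}.$$

Let $C_k$ be the set of $x\in S$ at which $f_k(x)=\min_{l\le r}f_l(x)$.

**PROPOSITION 4.** *Let $x^*$ be optimal for $(Q_r)$.*

(1) *Among the functions $h_j$ $(j\in AC)$ and $f_k-\zeta_r$ $(k\in AF)$, there are $d+1$ that are linearly independent. In particular, $|AC|+|AF|>d$.*

(2) *If $x^*\in\operatorname{conv}(C_k)$, then $x^*\in C_k$ and $x^*\notin\operatorname{conv}(C_k\setminus\{x^*\})$.*

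PROOF. By Theorem 3, there are $d+1$ inequalities of $K_r$ that are tight at $(x^*,\|x^*\|^2)$ and have independent normals. This gives (1), because the passage from $f_k-\zeta_r$ and $h_j$ to $F_k-\zeta_r$ and $H_j$ is linear.

For (2) we argue as CP do. On $C_k$ we have $f_k\le\zeta_r\le f_k(x^*)$. As $f_k$ is strictly convex, $x^*$ is not a convex combination of points of $C_k\setminus\{x^*\}$, and both assertions follow. □

Part (1) strengthens CP's count of active constraints to linear independence. This is why degenerate data need no separate treatment below.

## 3. Polyhedral regions and equal weights.

Suppose in this section that all $h_j$ are affine and all $\alpha_k$ have a common value $\alpha$. As CP observe, the second condition can always be arranged. Multiplying a lower subgradient by a factor of at least 1 preserves (1.1), so every $\eta_k$ can be scaled to have $\|\eta_k\|_1=|A|M$, at the cost of replacing $M$ by $|A|M$.

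The functions $f_k(x)/\alpha-\|x\|^2$ are then affine, and

$$\tilde D_r=\{(x,w)\in\mathbb R^{d+1}:x\in S,\quad w\le f_k(x)/\alpha-\|x\|^2\ \ (k\le r)\} \tag{3.5}$$

is the polyhedron of CP's §3. Each step of the algorithm adds one inequality to it.

**COROLLARY 5.** *If all $h_j$ are affine and all $\alpha_k$ are equal, then every optimal solution of $(Q_r)$ is the $x$-component of a vertex of $\tilde D_r$.*

PROOF. The affine bijection $(x,t)\mapsto(x,\zeta_r/\alpha-t)$ carries $K_r$ onto $\tilde D_r$. Apply Theorem 3. □

## 4. Protection zones and arbitrary weights.

In general the shape of $K_r$ depends on the unknown value $\zeta_r$. We therefore make the level a variable, and put

$$\Gamma_r=\{(x,t,z)\in\mathbb R^{d+2}:H_j(x,t)\ge0\ \ (j\le p),\quad F_k(x,t)\ge z\ \ (k\le r)\}. \tag{4.6}$$

Let $X_r$ be the set of $x$ such that, for some $z$, the point $(x,\|x\|^2,z)$ is a vertex of $\Gamma_r$ or lies on one of its edges.

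**THEOREM 6.** *Under* A1 *and* A2, *the following hold at every step $r$.*

(1) *Every optimal solution of $(Q_r)$ belongs to $X_r$.*

(2) *$X_r$ is a finite subset of $S$. Each edge of $\Gamma_r$ contributes at most two points, and $|X_r|\le2\binom{p+r}{d+1}$.*

(3) *$\Gamma_{r+1}$ is obtained from $\Gamma_r$ by the single cut $F_{r+1}(x,t)\ge z$.*

*Thus $(Q_r)$ is solved by evaluating its objective on $X_r$.*

PROOF. (1) Let $x^*$ be optimal. By Theorem 3, there are $d+1$ inequalities of $K_r$ that are tight at $(x^*,\|x^*\|^2)$ and have independent normals. The corresponding inequalities of $\Gamma_r$ are tight at $(x^*,\|x^*\|^2,\zeta_r)$, and their normals, which have one more coordinate, are still independent. This point therefore lies in a face of dimension at most $(d+2)-(d+1)=1$.

(2) We have $X_r\subset S$ by (2.2). Every vertex or edge lies on a line defined by $d+1$ of the $p+r$ inequalities, taken as equations. Parametrize such a line as $(x+\theta u,\ t+\theta\tau,\ z+\theta\omega)$. If $u=0$, it has only one $x$-component. If $u\ne0$, the quadratic equation $\|x+\theta u\|^2=t+\theta\tau$ has at most two roots $\theta$.

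(3) This is immediate from (4.6). □

By (3), the edges can be maintained by an on-line vertex enumeration with adjacency lists, such as that of Chen, Hansen and Jaumard (1991).

If bounded polyhedra are preferred, intersect all the $\Gamma_r$ with one box containing all the points $(x^*,\|x^*\|^2,\zeta_r)$. Such a box exists because $S$ is compact and

$$|\zeta_r|\le\max_{x\in S}|\varphi(D(x))|+M\operatorname{diam}D(S).$$

Extra inequalities cannot lower the rank of the tight ones. The theorem therefore remains true, with $p$ increased by $2(d+2)$ in the count.

This completes the proof of the main theorem. We finish by showing that CP's formulation, in terms of a sphere and a subdivision of $\mathbb R^{d+1}$, follows by a change of coordinates.

Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$, and fix $c_0=(c,\sigma)\in\mathbb R^{d+1}$ with $\sigma\ne0$. The inversion

$$T(y)=c_0+\frac{y-c_0}{\|y-c_0\|^2}$$

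is an involution of $\mathbb R^{d+1}\setminus\{c_0\}$. It maps $\mathbb R^d$ onto $B_0\setminus\{c_0\}$, where $B_0$ is a sphere through $c_0$. For $x\in\mathbb R^d$ we have $T(x)=c_0+(x-c,-\sigma)/\rho(x)$, where $\rho(x)=\|x-c\|^2+\sigma^2$.

Any function $g$ that is a multiple of $\|x\|^2$ plus an affine function can be written uniquely as $g(x)=\lambda\rho(x)+\langle b,x-c\rangle+\mu$. Define an affine function on $\mathbb R^{d+1}$ by

$$\hat g\big(c_0+(u,\tau)\big)=\lambda+\langle b,u\rangle-\mu\tau/\sigma .$$

The map $g\mapsto\hat g$ is linear and injective, and

$$\hat g(T(x))=g(x)/\rho(x)\qquad(x\in\mathbb R^d). \tag{4.7}$$

Now consider the polyhedral cells

$$\hat C_k=\{y\in\mathbb R^{d+1}:\hat h_j(y)\ge0\ \ (j\le p),\quad \hat f_l(y)-\hat f_k(y)\ge0\ \ (l\le r)\},\qquad k\le r.$$

By (4.7), $x\in C_k$ if and only if $T(x)\in\hat C_k$. These cells form CP's subdivision. Indeed, whenever $\{g=0\}$ is a hyperplane or a sphere of positive radius, its image under $T$ spans the hyperplane $\{\hat g=0\}$, so $\{\hat g\ge0\}$ is the halfspace that CP attach to $\{g\ge0\}$. The formula for $\hat g$ covers the degenerate cases as well.

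The cells are the projections of the faces $z=\hat f_k(y)$ of the polyhedron

$$\{(y,z)\in\mathbb R^{d+2}:\hat h_j(y)\ge0\ \ (j\le p),\quad \hat f_k(y)\ge z\ \ (k\le r)\},$$

so the subdivision is also updated by one cut per step. Its *1-skeleton* is the union of the vertices and edges of the cells.

**COROLLARY 7.** *The 1-skeleton meets $B_0\setminus\{c_0\}$ in finitely many points. Their images under $T$ lie in $S$ and include every optimal solution of $(Q_r)$.*

PROOF. A line meets a sphere in at most two points, and the images lie in $S$ by (4.7).

Let $x^*$ be optimal, and fix $k\in AF$. Consider the functions $h_j$ $(j\in AC)$ and $f_l-f_k$ $(l\in AF)$. Together with the single function $f_k-\zeta_r$, they span all the functions in Proposition 4(1). By themselves they therefore span a space of dimension at least $d$, and so do their images under $g\mapsto\hat g$.

These images are affine functions vanishing at $T(x^*)$, so their normals have rank at least $d$. They are among the inequalities defining $\hat C_k\subset\mathbb R^{d+1}$. Hence $T(x^*)$ lies in a face of $\hat C_k$ of dimension at most 1, and $x^*=T(T(x^*))$. □
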